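\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Duality for Nonlinear Dynamical Unbalanced
Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Wu and Rantzer: unbalanced
optimal transport with constrained velocity and growth rate has the
same value as a linear program over measures, and as a maximization
over smooth sub-solutions of an HJB equation. One application of the
Hahn--Banach theorem produces an optimal measure from the dual value,
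and averaging this measure produces an optimal control. No
trajectories, value functions, smoothing or conjugate functionals are
used. The only regularity needed is closedness of the constraints and
lower semi-continuity of the cost. This is implicit in the original
statement, which fails without it.
\end{abstract}

\begin{IEEEkeywords}
Unbalanced optimal transport, dual optimal control, Hahn--Banach theorem
\end{IEEEkeywords}

\section{Introduction}

In its dynamical form \cite{BB}, optimal transport is a control
problem: a velocity field must steer one distribution to another at
least cost. Unbalanced optimal transport (UOT) adds a growth rate, so
that the two distributions may have different masses
\cite{CPSV1,CPSV2,LMS}. In a control system, velocity and growth rate
are bounded, depend on the state, and may be driven by the same input.
Wu and Rantzer \cite{WR} formulated UOT under such constraints. Their
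main result, \cite[Theorem 1]{WR}, equates the optimal cost with the
values of a relaxed problem and of a dual problem over $C^1$
sub-solutions of a Hamilton--Jacobi--Bellman (HJB) equation.

The argument in \cite{WR} is partly a sketch, and the same authors
later gave a detailed treatment of control-affine systems with locally
Lipschitz data \cite{WR2}. Both papers descend from measures to single
trajectories, introduce a value function, and then have to approximate
this non-smooth function by smooth sub-solutions.

In this paper we show that these steps can all be omitted. Writing
$V_P$, $V_R$, $V_D$ for the primal, relaxed and dual values, we prove
\begin{equation}
V_D\le V_P\le V_R\le V_D. \label{eq:cycle}
\end{equation}
The first inequality is an integration, and the second is Jensen's
inequality. For the third we write down a sublinear functional, every
linear minorant of which is an optimal solution of the relaxed problem.
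Beyond basic integration theory, we use only the Hahn--Banach, Riesz
and disintegration theorems, which are stated in the Appendix.

One point about the statement needs care. The assumptions printed in
\cite{WR} do not say that the constraint sets are closed, nor how the
data depend on time and state, and read literally they do not imply the
theorem (Section~\ref{sec:ex}). We make the missing hypothesis explicit,
in a form weaker than continuity, and we identify the dual value when
it is dropped. We need no feasibility, controllability or Lipschitz
condition, and no regularity of the state space.

\emph{Notations:} $X\subseteq\mathbb{R}^n$ is compact and
$D=[0,1]\times X$. We write $\mathcal{M}_+(Y)$ for the finite
non-negative Borel measures on $Y$, $\pair{\Phi}{\xi}$ for
$\int\xi\dd\Phi$, and $d_S$ for the distance to a set $S$. Test
functions $\phi(t,x)$ belong to $C^1=C^1(\mathbb{R}^{1+n})$; only their
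values and first derivatives on $D$ matter. We abbreviate lower
semi-continuous to l.s.c., and set $\inf\emptyset=+\infty$,
$\sup\emptyset=-\infty$.

\section{Problem setting}

Fix $\mu_0,\mu_1\in\mathcal{M}_+(X)$ and consider the system
\begin{equation}
\partial_t\mu+\nabla\cdot(\mu v)=w\mu,\quad
\mu(0,\cdot)=\mu_0,\quad\mu(1,\cdot)=\mu_1. \label{eq:sys}
\end{equation}
Here $(v,w):D\to\mathbb{R}^n\times\mathbb{R}$ is Borel, and
$\mu(t,\cdot)\in\mathcal{M}_+(X)$ is a Borel family with
$\int_0^1\mu(t,X)\dd t<\infty$. Define two linear maps on $C^1$ by
\begin{align*}
A\phi(t,x,\alpha,\beta)&=\partial_t\phi+\partial_x\phi\cdot\alpha
+\phi\beta,\\
B\phi&=\int_X\phi(1,\cdot)\dd\mu_1-\int_X\phi(0,\cdot)\dd\mu_0 .
\end{align*}
As in \cite{WR}, the meaning of \eqref{eq:sys}, boundary conditions
included, is that for all $\phi\in C^1$
\begin{equation}
\int_0^1\!\!\int_X A\phi(t,x,v,w)\dd\mu(t,x)\dd t=B\phi. \label{eq:weak}
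\end{equation}

The remaining data are a Borel Lagrangian
$L:D\times\mathbb{R}^{n+1}\to[0,+\infty]$ and a set-valued map
$F(t,x)\subseteq\mathbb{R}^{n+1}$ with Borel graph. A triple
$(\mu,v,w)$ is \emph{admissible} if $(v,w)(t,x)\in F(t,x)$ for
$\mathrm{d}\mu\dd t$-almost every $(t,x)$ and \eqref{eq:weak} holds.

\begin{problem}[Primal problem]\label{pb:P}
Find the infimum $V_P$, over admissible triples, of the cost
\[
\int_0^1\!\!\int_X L(t,x,v(t,x),w(t,x))\dd\mu(t,x)\dd t .
\]
\end{problem}

The hypothesis stated in \cite{WR} is the following.

\textbf{Assumption H1}:
\begin{itemize}
\item[(a)] The sets $F(t,x)$ are convex, and the functions
$L(t,x,\cdot,\cdot)$ are proper, convex and l.s.c.
\item[(b)] All the sets $F(t,x)$ lie in one compact convex set $\Omega$.
\end{itemize}

Put $Z=D\times\Omega$, and merge cost and constraint into one function
$\ell:Z\to[0,+\infty]$,
\[
\ell(t,x,\alpha,\beta)=
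\begin{cases}
L(t,x,\alpha,\beta), & (\alpha,\beta)\in F(t,x),\\
+\infty, & \text{otherwise}.
\end{cases}
\]

\textbf{Assumption H2}:
\begin{itemize}
\item[(a)] The sets $F(t,x)$ are closed.
\item[(b)] The function $\ell$ is l.s.c.\ on $Z$.
\end{itemize}

\begin{rem}
H2 holds whenever the graph of $F$ is closed and $L$ is l.s.c.\ on it.
It is used tacitly in \cite{WR}, where $L$ and $d_{F(t,x)}$ are treated
as elements of $C(Z)$, and where membership in $F(t,x)$ is inferred from
$d_{F(t,x)}=0$.
\end{rem}

The growth term will be handled by a single test function. With
$\lambda=1+\max_\Omega|\beta|$ and $\psi(t,x)=e^{\lambda t}$,
\begin{equation}
A\psi=(\lambda+\beta)e^{\lambda t}\ge1\quad\text{on }Z. \label{eq:psi}
\end{equation}

\section{Relaxation}

Replacing controls by measures is an idea of Young \cite{Young},
developed into a duality theory by Fleming and Vermes \cite{FV} and by
Vinter \cite{Vinter}. Following Vinter, \cite{WR} argues that the
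relaxation is tight by identifying the set $W$ below with a closed
convex hull, through dynamic programming and smoothing, and then
representing its elements as mixtures. In \cite{WR2} a different
relaxation, on path space, is treated by a superposition principle. We
use neither result. Problem~\ref{pb:P} is already posed for measures, so
it is enough to average the control at each $(t,x)$. This is a standard
operation on Young measures; see for example Bernard \cite{Bernard}.

Let\footnote{In \cite{WR} non-negativity is said to follow from the
linear constraint. It has to be imposed, as it is in the duality proof
there: since $A\phi$ is affine in $u=(\alpha,\beta)$, the constraint
is unaffected by adding multiples of
$\delta_{(t,x)}\otimes(\delta_u+\delta_{u'}-2\delta_{(u+u')/2})$.}
\[
W=\{\Phi\in\mathcal{M}_+(Z):\pair{\Phi}{A\phi}=B\phi
\text{ for all }\phi\in C^1\}.
\]

\begin{problem}[Relaxed primal problem]\label{pb:R}
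Find the infimum $V_R$ of $\pair{\Phi}{L}$ over all $\Phi\in W$ with
$\pair{\Phi}{d_{F(t,x)}(\alpha,\beta)}=0$.
\end{problem}

This is Problem 3 of \cite{WR}. By H2(a), its last constraint says that
$(\alpha,\beta)\in F(t,x)$ holds $\Phi$-almost everywhere. Hence
\begin{equation}
V_R=\inf_{\Phi\in W}\pair{\Phi}{\ell}. \label{eq:VR}
\end{equation}

\begin{lem}\label{lem:avg}
Assume H1 and H2(a). If $\Phi\in W$ and $\pair{\Phi}{\ell}<\infty$, then
some admissible triple has cost at most $\pair{\Phi}{\ell}$.
\end{lem}

This lemma and the results of the next section are proved in the
Appendix.

\section{Duality}

We turn to Problem 4 of \cite{WR}. Its Hamiltonian is
\[
H(t,x,p,p_0)=\sup_{(v,w)\in F(t,x)}\{p\cdot v+p_0w-L(t,x,v,w)\}.
\]

\begin{problem}[Dual problem]\label{pb:D}
Find the supremum $V_D$ of $B\phi$ over all $\phi\in C^1$ with
$\partial_t\phi+H(t,x,\partial_x\phi,\phi)\le0$ on $D$.
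\end{problem}

Writing out the supremum in $H$ gives
\begin{equation}
V_D=\sup\{B\phi:\phi\in C^1,\ A\phi\le\ell\text{ on }Z\},
\label{eq:VD}
\end{equation}
and $\phi=0$ shows that $V_D\ge0$.

\begin{thm}[{cf.\ \cite[Theorem 1]{WR}}]\label{thm:main}
Under H1 and H2, $V_P=V_R=V_D$ in $[0,+\infty]$. If this value is
finite, Problems \ref{pb:P} and \ref{pb:R} have minimizers.
\end{thm}

Equalities of this kind are usually derived from a general duality
theorem. In \cite{WR} it is the Fenchel--Rockafellar theorem, which
calls for two conjugate computations; a rescaling is then needed to
allow both signs of $w$. Chizat et al.\ \cite[Proposition 2.7]{CPSV2}
apply the same theorem to unconstrained UOT. Their argument is brief,
but it rests on Rockafellar's theorem on conjugates of integral
functionals of measures \cite[Lemma 2.9]{CPSV2}. For occupation measures
with continuous data, one shows that a certain cone is weak-$*$ closed
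and invokes infinite-dimensional linear programming duality
\cite{LHPT,HP}. We construct the optimal measure directly instead.

\begin{defn}[Cover]
Suppose $V_D<\infty$. A pair $(\phi,s)\in C^1\times(0,\infty)$ is a
\emph{cover} of $\xi\in C(Z)$ if
\[
\xi\le A\phi+s\ell\quad\text{on }Z.
\]
Its \emph{price} is $B\phi+sV_D$.
\end{defn}

If $\Phi\in W$ has cost at most $V_D$, then $\pair{\Phi}{\xi}$ is at
most the price of any cover of $\xi$. The proof reverses this
observation. The infimal price is sublinear in $\xi$, and any linear
functional below it is a measure with the following property.

\begin{lem}\label{lem:HB}
Assume H1(b) and $V_D<\infty$. There is $\Phi\in W$ such that
$\pair{\Phi}{\xi}\le V_D$ for every $\xi\in C(Z)$ with $\xi\le\ell$.
\end{lem}

Obtaining measures from the Hahn--Banach theorem is classical in static
transport \cite{Strassen}. The closest argument known to us is Edwards'
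proof of Kantorovich duality \cite{Edwards}, which treats continuous
costs first and then approximates. The infimal price is modelled on the
superhedging price of mathematical finance; see for example
\cite{Riedel}. The saving here comes from allowing $\ell$ itself in a
cover, at the price $V_D$. One measure then serves all continuous
minorants of $\ell$, so the constraint needs no separate treatment and
no limit of measures is taken.

\begin{rem}[Sign of $L$]
We took $L\ge0$ as in \cite{WR}, but the proofs use only $\ell\ge0$, and
this can always be arranged. Indeed, H2(b) and compactness give
$\ell\ge-M$ for some $M\ge0$. Adding $MA\psi$ to $L$ preserves H1 and
H2, makes $\ell\ge0$ by \eqref{eq:psi}, and adds $MB\psi$ to all three
values.
\end{rem}

In \cite{WR} the theorem is also applied to the Wasserstein--Fisher--Rao
metric, for which $F=\mathbb{R}^{n+1}$ and H1(b) fails. Our proof
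extends to that case. The extension is not needed for
Theorem~\ref{thm:main}.

\begin{prop}\label{prop:unb}
Let $\Omega=\mathbb{R}^{n+1}$, and require $(v,w)$ and $(\alpha,\beta)$
to be integrable in Problems \ref{pb:P} and \ref{pb:R}, respectively.
Theorem~\ref{thm:main} remains true if H1(b) is replaced by the
following condition: for each $\varepsilon>0$ there is
$R_\varepsilon\ge0$ with
$|(\alpha,\beta)|\le\varepsilon\ell+R_\varepsilon$ on $Z$.
\end{prop}

For $L=\frac12(|v|^2+\delta^2w^2)$ with $\delta>0$, this gives the dual
formula of \cite{CPSV1,LMS}, whose constraint is
$\partial_t\phi+\frac12(|\partial_x\phi|^2+\phi^2/\delta^2)\le0$.

\section{The Role of Assumption H2}\label{sec:ex}

Neither half of H2 can be deleted from Theorem~\ref{thm:main}. In both
examples below, $X=[-1,1]$, $\mu_0=\mu_1=\delta_0$, and H1 holds.

\begin{exa}
Let $F\equiv\{0\}\times(0,1]$ and $\Omega=\{0\}\times[0,1]$. Taking
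$\phi=1$ in \eqref{eq:weak} forces $\mathrm{d}\mu\dd t=0$, and then
$\phi=t$ gives $0=1$. So $V_P=+\infty$. However,
$\mathrm{d}t\otimes\delta_0\otimes\delta_{(0,0)}$ is feasible for
Problem~\ref{pb:R}, so $V_R=0$ whenever $L(t,x,0,0)\equiv0$. One may
take $L\equiv0$. One may also take $L=+\infty$ for $(v,w)\ne0$, in which
case H2(b) holds.
\end{exa}

\begin{exa}
Let $F\equiv\Omega=\{(0,0)\}$, so that H2(a) holds. Let
$L=\mathbf{1}_E(t)$, where $E\subset[0,1]$ is closed, nowhere dense and
of Lebesgue measure $\frac12$. The solution of \eqref{eq:weak} is
$\mu(t,\cdot)=\delta_0$ for almost every $t$, so $V_P=\frac12$. A
sub-solution satisfies $\partial_t\phi\le0$ on a dense subset of $D$,
hence on all of $D$. Thus $V_D=0$.
\end{exa}

\begin{rem}
The proof also shows exactly what happens without H2(b). Let
$\underline{\ell}$ be the largest l.s.c.\ function below $\ell$. The
functions \eqref{eq:xik} then increase to $\underline{\ell}$, and
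$A\phi\le\ell$ is equivalent to $A\phi\le\underline{\ell}$. So
Lemma~\ref{lem:HB} gives, under H1 alone,
\[
V_D=\inf_{\Phi\in W}\pair{\Phi}{\underline{\ell}}.
\]
Under H1 and H2(a) we still have $V_P=V_R$. One inequality is
Lemma~\ref{lem:avg}, and the other follows by pushing
$\mathrm{d}\mu\dd t$ forward under $(t,x)\mapsto(t,x,v,w)$. The three
values therefore agree if and only if replacing $\ell$ by
$\underline{\ell}$ leaves \eqref{eq:VR} unchanged.
\end{rem}

\section{Conclusion}

Duality for constrained dynamical UOT follows from two independent
facts. The Hahn--Banach theorem turns the dual value into a relaxed
solution, and this uses no convexity of the data. Averaging turns a
relaxed solution into a control, and this uses no continuity in time or
state. Smoothness of the sub-solutions requires no work, because no
non-smooth potential is ever introduced.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
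Let $\tau$ be the $t$-marginal of $\Phi$. For continuous $h\ge0$, the
test function $\phi(t)=\int_0^th$ has $A\phi=h+\beta\phi$, and
$0\le\phi\le\phi(1)$ on $[0,1]$. Since $\Phi\in W$,
\[
\int h\dd\tau=\phi(1)\mu_1(X)-\pair{\Phi}{\beta\phi}
\le C\int_0^1h\dd t,
\]
where $C=\mu_1(X)+\pair{\Phi}{|\beta|}$. Hence
$\mathrm{d}\tau=\rho(t)\dd t$ for a Borel function $0\le\rho\le C$.

Disintegrate $\Phi$ over $(t,x)$, and its $(t,x)$-marginal over $t$.
This gives Borel families of probability measures $m_{t,x}$ on $\Omega$
and $\nu_t$ on $X$. Put $\mu(t,\cdot)=\rho(t)\nu_t$ for $0<t<1$, with
the prescribed values at $t=0,1$. Then
\[
\mathrm{d}\Phi=\mathrm{d}m_{t,x}(\alpha,\beta)\dd\mu(t,x)\dd t .
\]
Define the Borel map
$(v,w)(t,x)=\int_\Omega(\alpha,\beta)\dd m_{t,x}\in\Omega$.
As $A\phi$ is affine in $(\alpha,\beta)$, the identity
$\pair{\Phi}{A\phi}=B\phi$ is exactly \eqref{eq:weak}. As $\ell$ is
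convex and l.s.c.\ in $(\alpha,\beta)$, Jensen's inequality gives
\[
\int_0^1\!\!\int_X\ell(t,x,v,w)\dd\mu(t,x)\dd t
\le\pair{\Phi}{\ell}<\infty .
\]
In particular $(v,w)\in F(t,x)$ almost everywhere. So the triple is
admissible, and the left-hand side is its cost.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:HB}]
Let $q(\xi)$ be the infimum of the prices of the covers of
$\xi\in C(Z)$. We note two facts.
\begin{itemize}
\item Every $\xi$ has a cover, namely $(\|\xi\|_\infty\psi,1)$, by
\eqref{eq:psi} and $\ell\ge0$.
\item Every cover $(\phi,s)$ of $0$ has non-negative price. Indeed
$A(-\phi/s)\le\ell$, so $-B\phi/s\le V_D$ by \eqref{eq:VD}.
\end{itemize}
Covers can be added and multiplied by positive numbers, and their prices
behave in the same way. Adding a fixed cover of $-\xi$ to any cover of
$\xi$ gives a cover of $0$, so $q(\xi)>-\infty$. Thus $q$ is
real-valued, subadditive and positively homogeneous. The Hahn--Banach
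theorem gives a linear $\Lambda\le q$ on $C(Z)$, that is,
\begin{equation}
\xi\le A\phi+s\ell\ \Longrightarrow\ \Lambda\xi\le B\phi+sV_D
\label{eq:key}
\end{equation}
for all $\xi\in C(Z)$, $\phi\in C^1$ and $s>0$. We use \eqref{eq:key}
three times.
\begin{enumerate}
\item Take $\xi\le0$, $\phi=0$ and $s\downarrow0$. Then
$\Lambda\xi\le0$, so $\Lambda$ is positive. By the Riesz theorem,
$\Lambda=\pair{\Phi}{\cdot}$ with $\Phi\in\mathcal{M}_+(Z)$.
\item Take $\xi=A\phi$ and $s\downarrow0$. Then
$\Lambda A\phi\le B\phi$, and replacing $\phi$ by $-\phi$ gives
equality. So $\Phi\in W$.
\item Take $\xi\le\ell$, $\phi=0$ and $s=1$. Then $\Lambda\xi\le V_D$.
\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $A\phi\le\ell$, then by \eqref{eq:weak} every admissible triple has
cost at least $B\phi$. So $V_D\le V_P$. Lemma~\ref{lem:avg} and
\eqref{eq:VR} give $V_P\le V_R$. If $V_D=+\infty$, we are done.
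Otherwise take $\Phi$ from Lemma~\ref{lem:HB}. Since $\ell$ is l.s.c.,
the non-negative Lipschitz functions
\begin{equation}
\xi_k(z)=\inf_{z'\in Z}\{\min(\ell(z'),k)+k|z-z'|\} \label{eq:xik}
\end{equation}
increase pointwise to $\ell$. By monotone convergence,
\[
V_R\le\pair{\Phi}{\ell}=\lim_{k\to\infty}\pair{\Phi}{\xi_k}\le V_D .
\]
This proves \eqref{eq:cycle}. The measure $\Phi$, and the triple
obtained from it by Lemma~\ref{lem:avg}, are minimizers.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unb}]
Write $r=|(\alpha,\beta)|$ and suppose $V_D<\infty$. In
Lemma~\ref{lem:HB}, replace $C(Z)$ by the space $\mathcal{X}$ of
continuous $\xi$ for which $\xi/(1+r)$ is bounded. It contains every
$A\phi$ and every $\xi_k$. Take $\psi=e^{\lambda t}$ with
$\lambda=1+2R_1$. Then
\[
A\psi+2e^{\lambda}\ell\ge e^{\lambda t}(\lambda-r+2\ell)\ge1+r,
\]
so every $\xi\in\mathcal{X}$ has a cover. As before we obtain a positive
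linear $\Lambda$ on $\mathcal{X}$ satisfying \eqref{eq:key}. On
compactly supported functions, $\Lambda$ is given by a measure $\Phi$.

Let $\xi$ be continuous with $0\le\xi\le1+r$, and let
$\chi_k=\min\{1,(k+1-r)^+\}$ with $k\ge1+2R_\varepsilon$. Wherever
$\chi_k<1$ we have $r>k$, and so
$1+r\le2(r-R_\varepsilon)\le2\varepsilon\ell$. Therefore
$0\le(1-\chi_k)\xi\le2\varepsilon\ell$, and \eqref{eq:key} gives
\[
0\le\Lambda\xi-\pair{\Phi}{\chi_k\xi}\le2\varepsilon V_D .
\]
Letting $k\to\infty$ and then $\varepsilon\to0$ yields
$\Lambda\xi=\pair{\Phi}{\xi}$. Such $\xi$ span $\mathcal{X}$, so $\Phi$
represents $\Lambda$ on $\mathcal{X}$, and $\pair{\Phi}{1+r}<\infty$.

In Lemma~\ref{lem:avg}, integrability of $r$ ensures that $C<\infty$ and
that $(v,w)$ is defined almost everywhere and integrable. The rest of
the three proofs above is unchanged.
\end{proof}

\begin{thm}[Standard results used above]\leavevmode
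\begin{enumerate}
\item \emph{Hahn--Banach} \cite[Theorem 3.2]{RudinFA}. A real-valued,
subadditive, positively homogeneous function on a real vector space has
a linear minorant.
\item \emph{Riesz} \cite[Theorem 2.14]{RudinRC}. Let
$Y\subseteq\mathbb{R}^N$ be closed. A positive linear functional on the
compactly supported continuous functions on $Y$ is integration against a
non-negative Borel measure that is finite on compact sets.
\item \emph{Disintegration} \cite[Theorem 5.3.1]{AGS}. Let $Y_1,Y_2$ be
closed subsets of Euclidean spaces, and let
$\Phi\in\mathcal{M}_+(Y_1\times Y_2)$ have first marginal $\sigma$. Then
$\mathrm{d}\Phi=\mathrm{d}m_{y_1}(y_2)\dd\sigma(y_1)$ for a Borel family
of probability measures $m_{y_1}$ on $Y_2$.
\end{enumerate}
\end{thm}

\begin{thebibliography}{99}

\bibitem{BB} J.-D. Benamou and Y. Brenier, ``A computational fluid
mechanics solution to the Monge--Kantorovich mass transfer problem,''
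\emph{Numer. Math.}, vol.~84, pp.~375--393, 2000.

\bibitem{CPSV1} L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard,
``An interpolating distance between optimal transport and Fisher--Rao
metrics,'' \emph{Found. Comput. Math.}, vol.~18, pp.~1--44, 2018.

\bibitem{CPSV2} L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard,
``Unbalanced optimal transport: Dynamic and Kantorovich formulations,''
\emph{J. Funct. Anal.}, vol.~274, pp.~3090--3123, 2018. Numbering as in
arXiv:1508.05216.

\bibitem{LMS} M. Liero, A. Mielke, and G. Savar\'e, ``Optimal
entropy-transport problems and a new Hellinger--Kantorovich distance
between positive measures,'' \emph{Invent. Math.}, vol.~211,
pp.~969--1117, 2018.

\bibitem{WR} D. Wu and A. Rantzer, ``Nonlinear dynamical unbalanced
optimal transport: Relaxation and duality,'' arXiv:2504.03301, 2025.

\bibitem{WR2} D. Wu and A. Rantzer, ``Dynamical unbalanced optimal
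transport: Duality, reachability, and computation,'' arXiv:2611.03573,
2026.

\bibitem{Young} L. C. Young, \emph{Lectures on the Calculus of
Variations and Optimal Control Theory}. Saunders, 1969.

\bibitem{FV} W. H. Fleming and D. Vermes, ``Convex duality approach to
the optimal control of diffusions,'' \emph{SIAM J. Control Optim.},
vol.~27, pp.~1136--1155, 1989.

\bibitem{Vinter} R. Vinter, ``Convex duality and nonlinear optimal
control,'' \emph{SIAM J. Control Optim.}, vol.~31, pp.~518--538, 1993.

\bibitem{Bernard} P. Bernard, ``Young measures, superposition and
transport,'' \emph{Indiana Univ. Math. J.}, vol.~57, pp.~247--275, 2008.

\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur, and E. Tr\'elat,
``Nonlinear optimal control via occupation measures and
LMI-relaxations,'' \emph{SIAM J. Control Optim.}, vol.~47,
pp.~1643--1666, 2008.

\bibitem{HP} D. Henrion and E. Pauwels, ``Linear conic optimization for
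nonlinear optimal control,'' arXiv:1407.1650, 2014.

\bibitem{Strassen} V. Strassen, ``The existence of probability measures
with given marginals,'' \emph{Ann. Math. Statist.}, vol.~36,
pp.~423--439, 1965.

\bibitem{Edwards} D. A. Edwards, ``A simple proof in Monge--Kantorovich
duality theory,'' \emph{Studia Math.}, vol.~200, pp.~67--77, 2010.

\bibitem{Riedel} F. Riedel, ``Finance without probabilistic prior
assumptions,'' arXiv:1107.1078, 2011.

\bibitem{RudinFA} W. Rudin, \emph{Functional Analysis}, 2nd ed.
McGraw-Hill, 1991.

\bibitem{RudinRC} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed.
McGraw-Hill, 1987.

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient
Flows in Metric Spaces and in the Space of Probability Measures},
2nd ed. Birkh\"auser, 2008.

\end{thebibliography}

\end{document}
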